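\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=.85in]{geometry}
\renewcommand{\baselinestretch}{1.15}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Exact semimartingale twins\\ for rough log-normal volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic volatility models whose log-variance is a stationary Gaussian process with Hurst index $H<1/2$, under spectral conditions that cover the fractional Ornstein--Uhlenbeck and Gamma-$\mathcal{BSS}$ processes. For each resolution $\Delta>0$ and each $\eta\geq0$, we construct a stationary, mixing It\^o process with constant diffusion coefficient $\eta$ that reproduces the joint law of spot and integrated variance exactly, on every set of dates at least $\Delta$ apart. Its drift is path-dependent and integrable, but need not be locally bounded. In the absence of leverage, the law of the sampled prices is reproduced too. Hence, no span of such data can separate the rough model from a semimartingale. The mean absolute drift is of order $\Delta^{H-1}$ as $\Delta\to0$, and this order cannot be improved. For prices without leverage, sampled with exogenous i.i.d. durations, an equivalent model of this kind exists if and only if the durations are bounded away from zero.
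\end{abstract}

\section{Introduction}

Rough stochastic volatility (SV) models rest on an empirical claim: over short horizons, log-variance moves like a fractional Brownian motion with Hurst index $H$ far below one-half \citep{GJR}. If so, it has infinite quadratic variation and is not a semimartingale.

Much of the evidence comes from long series of realized variance. \citet*{BCPV}, henceforth BCPV, estimate the fractional log-normal model by the generalized method of moments (GMM), accounting for both time aggregation and measurement error. Their main asymptotic theory lets the number of days grow while the intraday sampling frequency is held fixed. Across 29 equity indexes, their average estimate of $H$ is 0.024, and the overidentifying restrictions are not rejected. They infer that variance is rough. This raises the question of whether data of this type can establish roughness outside the parametric model.

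There are well-known reasons for doubt. \citet{Rogers} and \citet{ContDas} obtain the appearance of roughness from Brownian models, and \citet{AJE} approximate rough models by Markovian ones with many factors. An approximation does not settle the issue, however, since any discrepancy in law can be detected by some statistic in a long enough ergodic sample. There are also many statistics to choose from. Integrated variance is a nonlinear functional of the whole intraday path, and the formulas in Theorem 2.1 of BCPV show that its second and higher moments depend on the autocovariance of log-variance at arbitrarily short lags. One might hope that all these restrictions, combined with stationarity, force volatility to be rough.

In this paper, we show that they do not. Take a rough log-normal model that satisfies two conditions on the spectral density, and fix a resolution $\Delta>0$, say one second. We construct a stationary and mixing log-variance process of the form
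\begin{equation*}
\dd\wt Y_t=b_t\,\dd t+\eta\,\dd B_t,
\end{equation*}
where $B$ is a standard Brownian motion, $b$ is an integrable function of the past, and $\eta\geq0$ can be chosen freely. We call it a \emph{twin}. On every set of dates at least $\Delta$ apart, regular or not, its spot and integrated variances have exactly the same joint law as in the rough model. Without leverage, so do the prices. The twin therefore satisfies every moment condition of the rough model, at every frequency down to $\Delta$. Its sampled spot variances are jointly log-normal. With $\eta=0$, its paths are absolutely continuous.

We also determine what is needed to rule such twins out. The mean absolute drift of our twin is of order $\Delta^{H-1}$, and no twin has a drift of smaller order. Thus, a finite sampling frequency excludes semimartingale volatility only in combination with a prior restriction, such as a bound on the drift. Alternatively, the twins are excluded by random sampling with arbitrarily short durations.

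The twin depends on $\Delta$, so there is no conflict with the in-fill theory of \citet{FTW}, \citet{CHLRS} or \citet{CT}. Our result belongs with the aliasing problem of \citet{Phillips} and \citet{HS}, and with the mimicking theorems of \citet{Gyongy} and \citet{BS}. We compare these with our construction at the end of Section \ref{sec:results}. To our knowledge, exact observational equivalence between a rough and a stationary semimartingale SV model has not been established before.

Section \ref{sec:setting} describes the model and defines a twin. Section \ref{sec:results} contains the results and an outline of the construction. Section \ref{sec:conclusion} concludes and lists what remains open. All proofs are in the appendix.

\section{The setting} \label{sec:setting}

Time is measured in days. As in BCPV, the spot variance and the integrated variance are
\begin{equation} \label{eq:variance}
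\sigma_t^2=\xi\exp\Big(Y_t-\frac12\kappa(0)\Big),\qquad IV(s,t)=\int_s^t\sigma_u^2\,\dd u,
\end{equation}
where $\xi>0$ and $Y=(Y_t)_{t\in\R}$ is a centered stationary Gaussian process with continuous paths and autocovariance function $\kappa(t)=\int_\R e^{i\omega t}f(\omega)\dd\omega$.

Our main theorem is about the variance process alone. When we refer to prices, the log-price is
\begin{equation} \label{eq:price}
X_t=X_0+\mu t+\int_0^t\sigma_s\,\dd W_s,\qquad t\geq0,
\end{equation}
where $X_0$ and $\mu$ are constants and the Brownian motion $W$ is independent of $\sigma$. With $\mu=0$, this is the setting of Example 3.2 and of the simulation study in BCPV.

\subsection{Assumption and examples}

\begin{assumption} \label{ass:f}
There are $H\in(0,1/2)$ and $c_f,C_f>0$ such that the spectral density $f$ has the following properties:
\begin{itemize}
\item[(i)] $f(\omega)\geq c_f\,\omega^2(1+|\omega|)^{-3-2H}$ for all $\omega\in\R$,
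\item[(ii)] $f$ is $C^6$ on $\{|\omega|\geq1\}$, where $|f^{(j)}(\omega)|\leq C_f|\omega|^{-1-2H-j}$ for $j=0,\ldots,6$.
\end{itemize}
\end{assumption}

The assumption implies that $\E[(Y_h-Y_0)^2]$ lies between two positive multiples of $h^{2H}$ for $0<h\leq1$. It allows $f$ to vanish or to have a pole at the origin, so both antipersistence and long memory are permitted.

\begin{example}[The fractional SV model]
The stationary solution of $\dd Y_t=-\lambda Y_t\dd t+\nu\,\dd B_t^H$, with $\lambda,\nu>0$, has a spectral density proportional to $|\omega|^{1-2H}/(\lambda^2+\omega^2)$ \citep{CKM}. Assumption \ref{ass:f} holds whenever $H<1/2$.
\end{example}

\begin{example}[The Gamma-$\mathcal{BSS}$ process]
The process $Y_t=\nu\int_{-\infty}^t(t-s)^\alpha e^{-\lambda(t-s)}\dd B_s$, with $\lambda,\nu>0$, has a spectral density proportional to $(\lambda^2+\omega^2)^{-1-\alpha}$. For $\alpha\in(-1/2,0)$, Assumption \ref{ass:f} holds with $H=\alpha+1/2$.
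\end{example}

\subsection{Twins}

Given another continuous process $\wt Y$, we define $\wt\sigma^2$, $\wt{IV}$ and $\wt X$ by putting $\wt Y$ in place of $Y$ in \eqref{eq:variance} -- \eqref{eq:price} and keeping all constants.

\begin{definition}
A strictly stationary process $\wt Y$ with continuous paths is a \emph{$\Delta$-twin} of $Y$ if
\begin{equation} \label{eq:twin}
\Big((\wt Y_{t_i})_{i=0}^m,\big(\wt{IV}(t_{i-1},t_i)\big)_{i=1}^m\Big)\overset{d}{=}\Big((Y_{t_i})_{i=0}^m,\big(IV(t_{i-1},t_i)\big)_{i=1}^m\Big)
\end{equation}
for every $m\in\mathbb N$ and all $t_0<\cdots<t_m$ with $\min_i(t_i-t_{i-1})\geq\Delta$.
\end{definition}

On a single given grid, \eqref{eq:twin} is easy to arrange by interpolating between the grid points. But the interpolated process is tied to the observer's clock and is not stationary. A random shift makes it stationary, but in general destroys \eqref{eq:twin}. A twin must be stationary and work for all grids at once.

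We use the word \emph{mixing} in the sense of ergodic theory: any event and the time shift of any other event become independent as the shift tends to infinity. It implies ergodicity along every equidistant grid. We write $\|\cdot\|_p$ for the norm of $L^p(\Prob)$.

\section{Observational equivalence} \label{sec:results}

\subsection{Existence of a semimartingale twin}

The following is our main result.

\begin{theorem} \label{thm:main}
Suppose Assumption \ref{ass:f} holds, and let $\Delta\in(0,1]$ and $\eta\geq0$. Then $Y$ has a mixing $\Delta$-twin of the form
\begin{equation} \label{eq:ito}
\dd\wt Y_t=b_t\,\dd t+\eta\,\dd B_t,\qquad b_t=\mathfrak b\big((\wt Y_{t+s})_{s\leq0}\big),
\end{equation}
where $\mathfrak b$ is a Borel functional and $B$ is a Brownian motion in the filtration of $\wt Y$ (the Brownian term is absent if $\eta=0$). For $1\leq p<1/(1-H)$,
\begin{equation} \label{eq:drift}
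\|b_0\|_p\leq C_p\big(\Delta^{H-1}+\eta^2\Delta^{-H}\big),
\end{equation}
where $C_p$ depends only on $p$ and $f$. Moreover, as $h\downarrow0$,
\begin{equation} \label{eq:variogram}
\E\big[(\wt Y_h-\wt Y_0)^2\big]=\eta^2h+o(h).
\end{equation}
\end{theorem}

For $\eta>0$, the twin has Hurst index one-half, whether this is read from its quadratic variation or from its variogram. Any other index above $H$ can be produced as well.

\begin{theorem} \label{thm:index}
Suppose Assumption \ref{ass:f} holds, and let $\Delta\in(0,1]$, $H'\in(H,1)$ and $\eta>0$. Then $Y$ has a mixing $\Delta$-twin with
\begin{equation*}
\dd\wt Y_t=b_t\,\dd t+\eta\,\dd B_t^{H'}.
\end{equation*}
Here, $B^{H'}$ is a fractional Brownian motion and $b$ is a stationary process with $\E|b_0|<\infty$, which need not be adapted to $B^{H'}$. In particular, $\E|\wt Y_h-\wt Y_0|\sim\eta\sqrt{2/\pi}\,h^{H'}$ as $h\downarrow0$.
\end{theorem}

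The construction has three steps. We first write $Y$ as the sum of a differentiable process and a rough moving average whose kernel has a support much shorter than $\Delta$. Next, we cut the time axis into short cells at the points of an independent stationary renewal process. Finally, we replace the rough component inside each cell, leaving its end values and the integrated variance of the cell unchanged.

The main observation is that an admissible grid visits the neighborhood of a cell at most once. The replacement therefore does not need the correct law as a path. It needs only the correct law of spot and accumulated variance \emph{at each single time}, conditionally on a label that records everything the rest of the sample can reveal about the cell. The short kernel makes such a label available. Although the paths are rough, we show that these conditional laws solve a Fokker--Planck equation with an integrable drift. A superposition principle then turns them into an It\^o process.

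\subsection{Consequences for estimation and testing}

\begin{corollary} \label{cor:prices}
Let $\wt Y$ be a $\Delta$-twin of $Y$, and let prices follow \eqref{eq:price}. Let $0=t_0<t_1<\cdots$ be deterministic dates, or random dates independent of the volatility and of $W$, with $t_i-t_{i-1}\geq\Delta$ for all $i$. Then the sequence
\begin{equation*}
\big(t_i,\,X_{t_i},\,\sigma^2_{t_i},\,IV(t_i,t_{i+1})\big)_{i\geq0}
\end{equation*}
has the same law in the two models.
\end{corollary}

Under Assumption \ref{ass:f}, every statistic computed from these data thus has the same distribution under the rough model as under one fixed semimartingale model, at all sample sizes. If a test has asymptotic rejection probability at most $\alpha$ under each stationary mixing model of the form \eqref{eq:ito} with integrable drift, then its asymptotic power against the rough model is at most $\alpha$. Likewise, no estimator of the Hurst index is consistent under both the rough model and its twin.

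Take, for instance, the estimator of BCPV with $n\leq1/\Delta$ returns per day and their exact bias correction. Whenever their limit theorems apply to a fractional SV model with $H<1/2$ and no drift or leverage, the conclusions also hold for data generated by its twin. The estimate converges to $H$, the confidence intervals shrink around $H$, and the $J$-statistic has its chi-square limit. Adding moments, passing to maximum likelihood, or comparing estimates across sampling intervals of length at least $\Delta$ cannot reveal the difference.

\subsection{Sharpness}

The next result shows that two adjacent integrated variances already force the drift to be large.

\begin{theorem} \label{thm:lower}
Suppose Assumption \ref{ass:f} holds. There are $c,h_0>0$, depending only on $f$, with the following property. Let $\dd\wt Y_t=b_t\dd t+\eta_t\dd B_t$ be an It\^o process with $\sup_t\E|b_t|\leq K$ and $\sup_t\E[\eta_t^2]\leq\eta^2$. If $\big(\wt{IV}(0,s),\wt{IV}(s,h)\big)$ and $\big(IV(0,s),IV(s,h)\big)$ have the same law for some $0<s<h\leq h_0$, then
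\begin{equation} \label{eq:lower}
K\geq c\,h^{H-1}-4\eta\,h^{-1/2}.
\end{equation}
\end{theorem}

\begin{corollary} \label{cor:sharp}
Suppose Assumption \ref{ass:f} holds and fix $\eta\geq0$. Let $\mathcal M_\eta$ be the class of stationary processes of the form \eqref{eq:ito} with $\E|b_0|<\infty$.
\begin{itemize}
\item[(i)] Let $K(\Delta)$ be the infimum of $\E|b_0|$ over the $\Delta$-twins of $Y$ in $\mathcal M_\eta$. There are $c,C>0$, depending only on $f$, such that $c\Delta^{H-1}\leq K(\Delta)\leq C\Delta^{H-1}$ for all sufficiently small $\Delta$.
\item[(ii)] Let prices follow \eqref{eq:price}, let $t_0=0$, and let the durations $t_i-t_{i-1}$ be positive, i.i.d., and independent of the volatility and of $W$. Some member of $\mathcal M_\eta$ yields the same law of $(t_i,X_{t_i})_{i\geq0}$ as $Y$ if and only if $\Prob(t_1<\Delta)=0$ for some $\Delta>0$.
\end{itemize}
\end{corollary}

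By part (i), a researcher who assumes $\E|b_0|\leq K$, with $K$ large, rules out all twins in $\mathcal M_\eta$ once the resolution is a small multiple of $K^{-1/(1-H)}$. A large multiple is not enough.

\bigskip

\noindent\textbf{Remark} \ \textit{Three lines of earlier work are closest to Theorem \ref{thm:main}. Firstly, classical aliasing \citep{Phillips,HS} matches the autocovariances of linear observations, which is enough for a Gaussian process. That random sampling can remove aliasing goes back to \citet{SS}, see also \citet{Masry}. Here the observations are nonlinear functionals of the path, and second moments do not determine their law. Secondly, \citet{Gyongy} and \citet{BS} match the one-time marginals of an It\^o process, in the latter case jointly with functionals such as a running integral. We borrow their device of projecting coefficients on the current state. However, our starting process has no It\^o coefficients to project, and we match arbitrarily many dates jointly. Thirdly, there are ``fake'' Gaussian processes, which match the joint laws at a bounded number of dates \citep{FWY} or finitely many moments \citep{BDK}. In \eqref{eq:twin}, only the spacing of the dates is restricted.}

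\section{Conclusion} \label{sec:conclusion}

At every fixed resolution, the rough log-normal models covered by Assumption \ref{ass:f} have exact stationary semimartingale twins. In the absence of leverage, a long sample can support the predictions of such a model at and above the sampling interval. It cannot show that volatility fails to be a semimartingale without a further restriction. Corollary \ref{cor:sharp} quantifies one such restriction.

Three limits of the results should be kept in mind. The statement about prices excludes leverage, and we do not know whether a leveraged rough model has a twin with a martingale price. The twin is Gaussian on every admissible grid, but we do not claim that it is a Gaussian process, so identification within the Gaussian class is a separate matter. Finally, our bound on the drift diverges at the isolated boundaries of the cells. Whether the drift can be made locally bounded, or given moments of all orders, is left open.

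\appendix

\section{Proofs}

Assumption \ref{ass:f} is in force throughout. The positive constants $c$, $C$ and $C_p$ may change from line to line. They depend only on $f$ and, where indicated, on $p$. We rely on two published results.

\medskip

\noindent\textbf{Convolution roots} (\citealp{BoasKac}; see also \citealp{EGR}). \emph{If $k$ is continuous, positive definite and zero outside $[-2r,2r]$, then $k(t)=\int\gamma(x+t)\overline{\gamma(x)}\dd x$ for a complex-valued $\gamma\in L^2(\R)$ that is zero outside $[-r,r]$.}

\medskip

\noindent\textbf{Superposition principle} (\citealp[Theorem 2.5]{Trevisan}, extending \citealp{Figalli}). \emph{Let $\mathcal L_t=\frac12\sum_{i,j}\mathsf a^{ij}_t\partial_i\partial_j+\sum_i\mathsf b^i_t\partial_i$ have Borel coefficients on $(0,L)\times\R^d$, with $\mathsf a$ symmetric and nonnegative definite. Let $(m_t)_{t\in[0,L]}$ be a weakly continuous family of probability measures such that $\int_0^L\!\int(|\mathsf a_t|+|\mathsf b_t|)\dd m_t\dd t<\infty$ and $\int_0^L\!\int(\partial_t+\mathcal L_t)\Phi\,\dd m_t\dd t=0$ for all $\Phi\in C_c^{1,2}((0,L)\times\R^d)$. Then the martingale problem for $\mathcal L$ has a solution on $C([0,L];\R^d)$ whose marginal at every $t\in[0,L]$ is $m_t$.}

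\subsection{A finite-range decomposition}

Put $\ell=\Delta/50$, $\epsilon=\ell^H\leq1$ and $Y^*_t=\epsilon^{-1}Y_{\ell t}$. In the new time unit, admissible dates are at least 50 apart, and the variance is proportional to $e^{\epsilon Y^*}$. The spectral density of $Y^*$ is $f_*(\omega)=\ell^{-1-2H}f(\omega/\ell)$. It satisfies Assumption \ref{ass:f} with the same constants as $f$, and
\begin{equation} \label{eq:low}
\int_{|\omega|\leq2}\omega^2f_*(\omega)\dd\omega=\ell^{2-2H}\int_{|x|\leq2/\ell}x^2f(x)\dd x\leq C.
\end{equation}

Fix a smooth even probability density $\rho$ supported in $[-1,1]$. Set $\rho_s=s^{-1}\rho(\cdot/s)$, $\hat\rho(\omega)=\int e^{i\omega x}\rho(x)\dd x$ and
\begin{equation*}
\varphi=8\int_{1/8}^{1/4}\rho_s*1_{[-1/2,1/2]}\,\dd s.
\end{equation*}
Then $0\leq\varphi\leq1$, $\varphi=1$ on $[-1/4,1/4]$, and $\varphi=0$ outside $[-3/4,3/4]$. Fix also a smooth even $\theta:\R\to[0,1]$ that equals zero on $[-1,1]$ and one outside $[-2,2]$.

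Let $S=(0,1]\cup\{2,3\}$, with Lebesgue measure on $(0,1]$ and unit masses at 2 and 3. Let $\W$ be a Gaussian white noise on $\R\times S$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R\times S)$.

Finite-range decompositions are a familiar tool in mathematical physics \citep[e.g.,][]{BGM}. We need one that also supplies localized Cameron--Martin shifts. These must integrate to zero, because $f$ may vanish at the origin.

\begin{lemma} \label{lem:decomp}
We can realize $Y^*=Z+U$, where $Z$ is independent of $\W$, and the following holds.
\begin{itemize}
\item[(i)] $Z$ is a centered stationary Gaussian process with a spectral density, $C^1$ paths, and $\|Z_0'\|_2\leq C$.
\item[(ii)] $U_t=\W(g_t)$ with $g_t(x,s)=g(t-x,s)$, where $g\in L^2(\R\times S)$ vanishes for $|x|>6$.
\item[(iii)] The autocovariance $\kappa_U$ of $U$ vanishes outside $[-9,9]$, is $C^1$ away from zero, and satisfies $|\kappa_U'(t)|\leq C|t|^{2H-1}$.
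\item[(iv)] For $y\in\R$ and $r\in(0,1]$ there is an element $u[y,r]\in L^2(\R\times S)$, continuous in $(y,r)$ and supported in $[y-r/2,y+r/2]\times S$, with $\|u[y,r]\|\leq Cr^{-H}$ and
\begin{equation} \label{eq:profile}
\langle g_x,u[y,r]\rangle=\varphi\Big(\frac{x-y}{r}\Big)-\varphi\Big(\frac{x-y-5}{r}\Big),\qquad x\in\R.
\end{equation}
\end{itemize}
\end{lemma}

We call the function of $x$ in \eqref{eq:profile} the \emph{profile} of $u[y,r]$.

\begin{proof}
Say that an integrable function has \emph{range} $R$ if its Fourier transform vanishes outside $[-R,R]$. Ranges add under multiplication.

For $s\in(0,1]$, put $g(x,s)=c_0s^H(\rho_s(x)-\rho_s(x-5))$. This part of the kernel contributes the spectral density
\begin{equation*}
f_2(\omega)=\frac{c_0^2}{2\pi}|1-e^{5i\omega}|^2\int_0^1s^{2H}\hat\rho(s\omega)^2\dd s\leq Cc_0^2\,\omega^2(1+|\omega|)^{-3-2H},
\end{equation*}
which has range 7. We fix $c_0>0$ so small that
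\begin{equation} \label{eq:f0}
f_0(\omega)\equiv f_*(\omega)-f_2(\omega)\geq\tfrac12c_f\,\omega^2(1+|\omega|)^{-3-2H}.
\end{equation}
Part (iv) follows by direct calculation with
\begin{equation*}
u[y,r](x,s)=\frac{8}{c_0\,r\,s^H}\,1_{\{r/8<s\leq r/4\}}1_{\{|x-y|\leq r/2\}}.
\end{equation*}

Next, we find a function $f_1$ of finite range with $0\leq f_1\leq f_0$, such that $f_0-f_1$ decays quickly. Let $\psi$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Thus $\int\psi=1$, and all higher moments of $\psi$ vanish. Taylor's formula and Assumption \ref{ass:f}(ii) give
\begin{equation*}
\big|(\theta f_*)*\psi-\theta f_*\big|(\omega)\leq C(1+|\omega|)^{-6}.
\end{equation*}
Let $q$ be the convolution of $(1+\omega^2)^{-3}$ with $\hat\rho^2$. It has range 2 and lies between two positive multiples of $(1+|\omega|)^{-6}$. For a large enough constant $C_1$, the function
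\begin{equation*}
P=(\theta f_*)*\psi-f_2-C_1q
\end{equation*}
has range 7 and satisfies $|P|\leq C$ and
\begin{equation} \label{eq:P}
q\leq f_0-P\leq(1-\theta)f_*+Cq.
\end{equation}
By \eqref{eq:f0} -- \eqref{eq:P}, there is a constant $\Lambda\geq2$ such that $P\geq0$ for $|\omega|\geq\Lambda$.

It remains to repair the sign at low frequencies. Choose $c_1>0$ with $c_1\omega^2q^2\leq\min(q,f_0/2)$ everywhere. Put $\pi_0(\omega)=1-\hat\rho(\omega/\Lambda')^2$, so that $0\leq\pi_0\leq\min(1,\omega^2/\Lambda'^2)$. Take $\Lambda'\geq1$ so large that $\pi_0\leq1/2$ and $\pi_0|P|\leq c_1\omega^2q^2$ for $|\omega|\leq\Lambda$. Then
\begin{equation*}
f_1=\pi_0P+c_1\omega^2q^2
\end{equation*}
is even, nonnegative, integrable and of range 9. For $|\omega|\leq\Lambda$, we have $f_1\leq\pi_0f_0+f_0/2\leq f_0$. For $|\omega|\geq\Lambda$, we have $f_1\leq P+q\leq f_0$. Hence,
\begin{equation*}
0\leq f_Z\equiv f_0-f_1\leq(f_0-P)+(1-\pi_0)|P|\leq(1-\theta)f_*+C(1+|\omega|)^{-6}.
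\end{equation*}
Together with \eqref{eq:low}, this yields $\int(\omega^2+\omega^4)f_Z\leq C$. A Gaussian process $Z$ with spectral density $f_Z$ therefore satisfies (i).

The Fourier transform of $f_1$ is real and has a convolution root supported in $[-9/2,9/2]$. Let $g(\cdot,2)$ and $g(\cdot,3)$ be the real and imaginary parts of this root. Then $U$ has spectral density $f_1+f_2=f_*-f_Z$. This proves the decomposition, part (ii), and the support claim in (iii).

Finally, split $f_*$ into $(1-\theta)f_*$ and the pieces $(\theta(2^{-j}\omega)-\theta(2^{-j-1}\omega))f_*(\omega)$, $j\geq0$. By \eqref{eq:low}, the derivative of the Fourier transform of the first piece is at most $C|t|$ in absolute value. For the $j$th piece, a direct bound and two integrations by parts give $C2^{j(1-2H)}\min\{1,(2^j|t|)^{-2}\}$. The sum over $j$ converges locally uniformly away from zero and is at most $C|t|^{2H-1}$. The autocovariance of $Z$ has a derivative bounded by $C|t|$. As only $|t|\leq9$ matters, (iii) follows.
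\end{proof}

\subsection{The law of the state inside a cell} \label{app:cell}

Fix $L\in\{1,\sqrt2\}$. We call $[0,L]$ the \emph{cell} and $[-20,20]$ its \emph{window}. Write $U=U^{\rm in}+U^{\rm out}$, where $U^{\rm in}$ is generated by the noise on $(-14,14)\times S$ and $U^{\rm out}$ by the remaining noise. Both have continuous versions by Lemma \ref{lem:decomp}(iii), and $U^{\rm in}$ vanishes outside the window. Let $\Theta$ be the restriction of $(Z,U^{\rm out})$ to the window, and set
\begin{equation*}
V_x=Z_x-Z_0+U_x,\qquad M=\sup_{|x|\leq20}|V_x|,\qquad v(y)=\frac{e^{\epsilon y}-1}{\epsilon},\qquad A_t=\int_0^tv(V_x)\dd x.
\end{equation*}
Note that $|v(y)|\leq e^{|y|}$ and
\begin{equation} \label{eq:A}
\int_0^te^{\epsilon Y^*_x}\dd x=e^{\epsilon Z_0}(t+\epsilon A_t).
\end{equation}
On the window, $\|V_0\|_2\leq C$ and $\|V_x-V_y\|_2\leq C|x-y|^H$. Dudley's bound and Gaussian concentration give
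\begin{equation} \label{eq:M}
\E[e^{pM}]\leq C_p\qquad\text{for all }p<\infty.
\end{equation}
In this subsection and the next, the only properties of $Z$ we use are continuity, independence of $\W$, and \eqref{eq:M}.

The \emph{label} of the cell is
\begin{equation*}
\Gamma=\Big(\Theta,\ U_0,\ U_L,\ A_L,\ \int_{-20}^0v(V_x)\dd x,\ \int_{-20}^{20}v(V_x)\dd x\Big).
\end{equation*}
It takes values in a Polish space. We write $\delta_t=\min(t,L-t)$.

\begin{lemma} \label{lem:velocity}
There are jointly measurable processes $(\Xi_t)_{0<t<L}$ and $(\Upsilon_t)_{0<t<L}$, with
\begin{equation} \label{eq:weights}
\|\Xi_t\|_2\leq C\delta_t^{H-1}\qquad\text{and}\qquad\|\Upsilon_t\|_2\leq C\delta_t^{-H},
\end{equation}
such that for all $\Psi\in C_c^\infty(\R^2)$, all bounded Borel $\chi$, and $0<s<t<L$,
\begin{align}
\E\big[\chi(\Gamma)\{\Psi(U_t,A_t)-\Psi(U_s,A_s)\}\big]&=\int_s^t\E\big[\chi(\Gamma)\{\Xi_x\partial_1\Psi+v(V_x)\partial_2\Psi\}(U_x,A_x)\big]\dd x, \label{eq:continuity}\\
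\E\big[\chi(\Gamma)\partial_1^2\Psi(U_t,A_t)\big]&=\E\big[\chi(\Gamma)\Upsilon_t\,\partial_1\Psi(U_t,A_t)\big]. \label{eq:score}
\end{align}
\end{lemma}

\begin{proof}
We apply Malliavin calculus on $\mathfrak h=L^2((-14,14)\times S)$, treating $\Theta$ as an independent parameter. All norms include the expectation over $\Theta$. Write $D$ for the derivative, $D_zG=\langle DG,z\rangle$, $\|\cdot\|_{1,p}$ for the Sobolev norms, and $D^*$ for the divergence. For an $\mathfrak h$-valued $z$ with $\|z\|_{1,2}<\infty$ and a scalar $G$ with $\|G\|_{1,2}<\infty$,
\begin{equation} \label{eq:duality}
\E[D_zG\mid\Theta]=\E[G\,D^*z\mid\Theta]\qquad\text{and}\qquad\|D^*z\|_2\leq\|z\|_{1,2},
\end{equation}
see \citet[Section 1.3]{Nualart}. For $z\in\mathfrak h$, we have $D_zV_x=D_zU_x=\langle g_x,z\rangle$.

We write $G\prec a$ if $\|G\|_{1,p}\leq C_pa$ for all finite $p$. By H\"older's inequality, $G\prec a$ and $G'\prec a'$ imply $GG'\prec aa'$. Let $k$ be a deterministic integrable function on the window. Since $\|DV_x\|\leq C$, \eqref{eq:M} shows that
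\begin{equation} \label{eq:rule1}
\int k\,e^{\epsilon V}\prec\int|k|\qquad\text{and}\qquad\int k\,v(V)\prec\int|k|.
\end{equation}
As $e^{\epsilon V}=1+\epsilon v(V)$, we also have
\begin{equation} \label{eq:rule2}
\int k\,e^{\epsilon V}=\epsilon\int k\,v(V)\prec\epsilon\int|k|\qquad\text{if }\int k=0.
\end{equation}

Fix $t\in(0,L)$ and abbreviate $\delta=\delta_t$. Introduce the points and intervals
\begin{equation*}
x_1=t,\quad x_2=0,\quad x_3=L,\quad J_4=(0,t),\quad J_5=(t,L),\quad J_6=(-20,0),\quad J_7=(-20,20).
\end{equation*}
Define $F_t=(F^1,\ldots,F^7)$ by $F^i=U_{x_i}$ for $i\leq3$ and $F^i=\int_{J_i}v(V)$ for $i\geq4$. Thus,
\begin{equation*}
(U_t,A_t)=(F^1,F^4)\qquad\text{and}\qquad\Gamma=(\Theta,F^2,F^3,F^4+F^5,F^6,F^7).
\end{equation*}
For $i\geq4$, we have $D_zF^i=\int_{J_i}\langle g_x,z\rangle e^{\epsilon V_x}\dd x$. Put $l_4=t$, $l_5=L-t$ and $l_6=1$, all of which lie in $[\delta,2]$. In Steps 1 and 2 we build directions $z_1,\ldots,z_7$ that move one coordinate of $F_t$ at a time.

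\medskip

\emph{Step 1: The first six coordinates.} Take
\begin{equation*}
u_i=u[x_i,\delta]\ \ (i\leq3),\qquad u_4=u\Big[\frac t2,\frac t2\Big],\qquad u_5=u\Big[\frac{t+L}2,\frac{L-t}2\Big],\qquad u_6=u[-1,1].
\end{equation*}
They belong to $\mathfrak h$. The negative parts of their profiles lie in $[3,7]$ and do not affect $F^1,\ldots,F^6$. For $i\in\{4,5,6\}$, the positive part lies strictly inside $J_i$. Hence $D_{u_i}F^j=0$ for $j\leq6$ with $j\neq i$, whereas
\begin{equation*}
G_i\equiv D_{u_i}F^i\geq\tfrac14l_ie^{-M}\qquad\text{and}\qquad G_i\prec l_i.
\end{equation*}
It follows that $1/G_i\prec1/l_i$. For $i\leq3$, we have $D_{u_i}F^j=1_{\{i=j\}}$ if $j\leq3$, and $D_{u_i}F^j\prec\delta$ if $j\in\{4,5,6\}$. Define
\begin{equation*}
w_i=\frac{u_i}{G_i}\quad(i=4,5,6),\qquad w_i=u_i-\sum_{j=4}^6(D_{u_i}F^j)\,w_j\quad(i=1,2,3).
\end{equation*}
Then $D_{w_i}F^j=1_{\{i=j\}}$ for $i,j\leq6$. Every profile is supported in $J_7$ and integrates to zero. By \eqref{eq:rule2}, $D_{u_i}F^7\prec\epsilon\delta$ for $i\leq3$ and $D_{u_i}F^7\prec\epsilon l_i$ for $i\in\{4,5,6\}$. Consequently,
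\begin{equation} \label{eq:side}
D_{w_i}F^7\prec\epsilon,\qquad i\leq6.
\end{equation}

\medskip

\emph{Step 2: The last coordinate.} For $k=1,\ldots,100$, let $e_k=u[3+(k-\frac12)/100,\,1/200]$, and let $h_k$ be its profile. The $e_k$ are orthogonal, and the $h_k$ have disjoint supports in $(3,4)\cup(8,9)$. Thus $D_{e_k}F^j=0$ for $j\leq6$, and
\begin{equation*}
D_{e_k}F^7=\epsilon Q_k,\qquad\text{where }Q_k=\int h_k\,v(V)\prec1.
\end{equation*}
We claim that $Q=\sum_kQ_k^2$ satisfies $\E[Q^{-16}]\leq C$.

The variables $\zeta_k=\W(e_k)/\|e_k\|^2$ are independent and have densities bounded by $C$. We can write $V=V^\circ+\sum_k\zeta_kh_k$, with $V^\circ$ independent of $(\zeta_k)$. Given $V^\circ$, the variable $Q_k$ is an increasing function of $\zeta_k$ alone, with derivative $\int h_k^2e^{\epsilon V}$. For $a,m>0$, consider the values of $\zeta_k$ for which $|Q_k|\leq a$ and $|V|\leq m$ on the support of $h_k$. They form an interval, on which the derivative is at least $ce^{-m}$. The length of this interval is therefore at most $Cae^m$. For $a<1$, choose $e^m=a^{-1/2}$ and apply \eqref{eq:M} to get
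\begin{equation*}
\Prob(Q\leq a^2)\leq\Prob(M>m)+(Cae^m)^{100}\leq Ca^{50}.
\end{equation*}
This proves the claim. Since $D(1/Q)=-DQ/Q^2$, the Cauchy--Schwarz inequality gives $\|1/Q\|_{1,4}\leq C$.

Now set
\begin{equation*}
z_7=\frac1{\epsilon Q}\sum_kQ_ke_k,\qquad z_i=w_i-(D_{w_i}F^7)\,z_7\quad(i\leq6).
\end{equation*}
Then $D_{z_i}F^j=1_{\{i=j\}}$ for all $i,j\leq7$. From Step 1, \eqref{eq:side} and $\|u[y,r]\|\leq Cr^{-H}$, we obtain for any $G\prec a$:
\begin{equation} \label{eq:z}
\|Gz_i\|_{1,2}\leq Ca\times
\begin{cases}
\delta^{-H},&i=1,2,3,\\
l_i^{-1-H},&i=4,5,6,\\
\epsilon^{-1},&i=7.
\end{cases}
\end{equation}
In the first case we used $\delta\,l_j^{-1-H}\leq\delta^{-H}$.

\medskip

\emph{Step 3: The time derivative.} Let $\Phi:\R^7\to\R$ be smooth and bounded, with bounded derivatives, and let $\chi_0$ be a bounded Borel function of $\Theta$. Put $g^n_t=\int\rho_{1/n}(t-x)g_x\dd x$. For $t\in[0,L]$, this is a $C^1$ curve in $\mathfrak h$ of constant norm, so its derivative $\dot g^n_t$ satisfies
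\begin{equation} \label{eq:gn}
\langle g^n_t,\dot g^n_t\rangle=0,\qquad\langle g_x,\dot g^n_t\rangle=(\kappa_U'*\rho_{1/n})(t-x).
\end{equation}
Let $F^n_t$ be $F_t$ with its first coordinate replaced by $\W(g^n_t)=(U*\rho_{1/n})(t)$. This process has $C^1$ paths. By the chain rule and \eqref{eq:duality} with $z=\dot g^n_t$,
\begin{equation*}
\frac{\dd}{\dd t}\E[\chi_0\Phi(F^n_t)]=\E\Big[\chi_0\Big\{v(V_t)(\partial_4-\partial_5)\Phi(F^n_t)+\sum_{j=2}^7\big(D_{\dot g^n_t}F^j\big)\,\partial_j\partial_1\Phi(F^n_t)\Big\}\Big].
\end{equation*}
The term $j=1$ is absent because of the first identity in \eqref{eq:gn}.

As $n\to\infty$, $\kappa_U'*\rho_{1/n}\to\kappa_U'$ in $L^1(\R)$ and locally uniformly away from zero. Hence $D_{\dot g^n_t}F^j\to R^j_t$ in $L^1(\Prob)$, locally uniformly in $t\in(0,L)$, where
\begin{equation*}
R^j_t=\kappa_U'(t-x_j)\quad(j=2,3),\qquad R^j_t=\int_{J_j}\kappa_U'(t-x)e^{\epsilon V_x}\dd x\quad(j\geq4).
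\end{equation*}
We integrate over a compact subinterval of $(0,L)$ and pass to the limit. This shows that $t\mapsto\E[\chi_0\Phi(F_t)]$ is locally absolutely continuous, with derivative
\begin{equation} \label{eq:derivative}
\E\Big[\chi_0\Big\{v(V_t)(\partial_4-\partial_5)\Phi(F_t)+\sum_{j=2}^7R^j_t\,\partial_j\partial_1\Phi(F_t)\Big\}\Big].
\end{equation}

\medskip

\emph{Step 4: Reduction to first order.} Lemma \ref{lem:decomp}(iii) and \eqref{eq:rule1} give $R^j_t\prec\delta^{2H-1}$ for $j=2,3$ and $R^j_t\prec l_j^{2H}$ for $j=4,5,6$. The function $\kappa_U'(t-\cdot)$ is supported in $J_7$ and integrates to zero, so $R^7_t\prec\epsilon$ by \eqref{eq:rule2}. Define
\begin{equation*}
\Xi_t=D^*\Big(\sum_{j=2}^7R^j_tz_j\Big),\qquad\Upsilon_t=D^*z_1.
\end{equation*}
By \eqref{eq:duality} and \eqref{eq:z},
\begin{equation*}
\|\Xi_t\|_2\leq C\Big(\delta^{H-1}+\sum_{j=4}^6l_j^{H-1}+1\Big)\leq C\delta^{H-1},\qquad\|\Upsilon_t\|_2\leq C\delta^{-H}.
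\end{equation*}
The arguments of $D^*$ are continuous in $t\in(0,L)$ for the norm $\|\cdot\|_{1,2}$. So $\Xi$ and $\Upsilon$ are continuous in $L^2(\Prob)$ and have jointly measurable versions.

Since $\partial_j\partial_1\Phi(F_t)=D_{z_j}[\partial_1\Phi(F_t)]$, another application of \eqref{eq:duality} yields
\begin{equation*}
\E\Big[\chi_0\sum_{j=2}^7R^j_t\,\partial_j\partial_1\Phi(F_t)\Big]=\E[\chi_0\Xi_t\,\partial_1\Phi(F_t)],\qquad\E[\chi_0\partial_1^2\Phi(F_t)]=\E[\chi_0\Upsilon_t\,\partial_1\Phi(F_t)].
\end{equation*}
Take $\Phi(F)=\Psi(F^1,F^4)\chi_1(F^2,F^3,F^4+F^5,F^6,F^7)$, where $\chi_1$ is smooth and bounded with bounded derivatives. Then $(\partial_4-\partial_5)\Phi=\chi_1\partial_2\Psi$ and $\partial_1\Phi=\chi_1\partial_1\Psi$. In view of \eqref{eq:derivative}, this proves \eqref{eq:continuity} -- \eqref{eq:score} for $\chi=\chi_0\chi_1$. The monotone class theorem extends them to all bounded Borel $\chi$.
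\end{proof}

\subsection{Replacing the path in one cell}

\begin{lemma} \label{lem:replace}
Let $\eta_*\geq0$, and let $\vartheta$ be uniform on $(0,1)$ and independent of $(Z,\W)$. There is a Borel map $\mathcal T_L$ with values in $C([0,L])$ such that $\wt U=\mathcal T_L(\Gamma,\vartheta)$ and $\wt A_t=\int_0^tv(Z_x-Z_0+\wt U_x)\dd x$ satisfy:
\begin{itemize}
\item[(i)] $(\Gamma,\wt U_t,\wt A_t)\overset d=(\Gamma,U_t,A_t)$ for every $t\in[0,L]$.
\item[(ii)] $\wt U_0=U_0$, $\wt U_L=U_L$ and $\wt A_L=A_L$ almost surely.
\item[(iii)] There is a Borel function $\beta$ such that $\beta_t=\beta(t,\Gamma,\wt U_t,\wt A_t)$ obeys $\|\beta_t\|_2\leq C(1+\eta_*^2)\delta_t^{H-1}$, and $\wt U_t-\wt U_0-\int_0^t\beta_x\dd x$ is a continuous martingale with quadratic variation $\eta_*^2t$ in the filtration generated by $\Gamma$ and $\wt U$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking a conditional expectation under $\dd t\otimes\Prob$, we find a Borel function $\beta$ such that, for almost every $t$,
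\begin{equation*}
\beta(t,\Gamma,U_t,A_t)=\E\big[\Xi_t-\tfrac12\eta_*^2\Upsilon_t\,\big|\,\Gamma,U_t,A_t\big].
\end{equation*}
Set $\beta=0$ at the remaining times. By \eqref{eq:weights} and $H<1/2$, the $L^2$-norm of the left-hand side is at most $C(1+\eta_*^2)\delta_t^{H-1}$, which is integrable over $(0,L)$.

Identify $\Gamma$ with a real random variable by means of a Borel isomorphism, and let $m_t$ be the law of $(\Gamma,U_t,A_t)$ on $\R^3$. It is weakly continuous on $[0,L]$. In the coordinates $(\gamma,y,a)$, put
\begin{equation*}
\mathcal L_t=\tfrac12\eta_*^2\partial_y^2+\beta(t,\gamma,y,a)\,\partial_y+v\big(Z_t(\gamma)-Z_0(\gamma)+y\big)\,\partial_a,
\end{equation*}
where $Z(\gamma)$ is the path recorded in the label. The coefficients are Borel and integrable with respect to $\dd m_t\dd t$. By \eqref{eq:continuity} -- \eqref{eq:score}, the Fokker--Planck equation holds for products of smooth compactly supported functions of $t$, of $\gamma$, and of $(y,a)$. By approximation, it holds for all test functions.

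The superposition principle provides a solution of the martingale problem with marginals $m_t$. Under it, the first coordinate is constant. The third coordinate starts at zero and is the integral of its drift. The second coordinate, less the integral of its drift, is a continuous local martingale with quadratic variation $\eta_*^2t$, and hence a martingale.

The conditional law of the second coordinate given the first can be generated as $\mathcal T_L(\gamma,\vartheta)$ for a Borel map $\mathcal T_L$ \citep[Lemma 3.22]{Kallenberg}. This proves (i) and (iii). Since $U_0$, $U_L$ and $A_L$ are components of $\Gamma$, part (ii) follows from (i) at $t=0$ and $t=L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}} \label{app:main}

\emph{Step 1: Construction.} Put $\eta_*=\eta\,\ell^{1/2-H}$. Let $(\tau_j)_{j\in\mathbb Z}$ be a stationary renewal process whose interarrival law is uniform on $\{1,\sqrt2\}$. We call its points \emph{knots} and attach to them i.i.d. uniform marks $\vartheta_j$. Knots and marks are independent of $(Z,\W)$.

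By expanding in a basis of $L^2(S)$, we represent $\W$ through the increments of countably many two-sided Brownian motions, on which time shifts act measurably. Let $L_j=\tau_{j+1}-\tau_j$, and let $\Gamma_j$ be the label computed with $L=L_j$ after moving the origin to $\tau_j$. Conditionally on the knots, Lemma \ref{lem:replace} applies to every cell. Define
\begin{equation*}
\wt U_t=\mathcal T_{L_j}(\Gamma_j,\vartheta_j)(t-\tau_j)\quad\text{for }t\in[\tau_j,\tau_{j+1}),\qquad\wt Y^*=Z+\wt U,\qquad\wt Y_t=\epsilon\wt Y^*_{t/\ell}.
\end{equation*}
By Lemma \ref{lem:replace}(ii) and \eqref{eq:A}, $\wt Y^*$ is continuous and
\begin{equation} \label{eq:cells}
\int_{\tau_j}^{\tau_{j+1}}e^{\epsilon\wt Y^*_x}\dd x=\int_{\tau_j}^{\tau_{j+1}}e^{\epsilon Y^*_x}\dd x\qquad\text{for all }j.
\end{equation}

The construction commutes with time shifts. Its three inputs are independent, stationary and mixing. For $\W$, this is immediate. For $Z$, it holds because a stationary Gaussian process whose autocovariance tends to zero is mixing \citep{Maruyama}. For the marked renewal process, it holds because the interarrival law is non-lattice \citep[see][]{Totoki}. Products and factors of mixing flows are mixing. Hence, $\wt Y$ is stationary and mixing.

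\medskip

\emph{Step 2: The twin property.} Fix $t_0<\cdots<t_m$ with gaps of at least 50, and condition on the knots. Let $s_i$ be the left endpoint of the cell containing $t_i$. Denote the objects attached to this cell by $\Theta^i$, $\Gamma^i$, $A^i$ and $\wt A^i$. Since $s_i-s_{i-1}\geq50-\sqrt2>40$, the windows $[s_i-20,s_i+20]$ are disjoint.

Let $\mathcal G$ be generated by $Z$ and the noise outside $\bigcup_i(s_i-14,s_i+14)\times S$. By Lemma \ref{lem:decomp}(ii), every $\Theta^i$ is $\mathcal G$-measurable, and so is the path of $Y^*$ outside the windows. Consider
\begin{equation*}
O_i=\big(\Gamma^i,U_{t_i},A^i_{t_i-s_i}\big)\qquad\text{and}\qquad\wt O_i=\big(\Gamma^i,\wt U_{t_i},\wt A^i_{t_i-s_i}\big).
\end{equation*}
Both are functions of $\Theta^i$, the noise on $(s_i-14,s_i+14)\times S$, and the mark at $s_i$. These noises and marks are independent across $i$ and independent of $\mathcal G$. Thus, given $\mathcal G$, the $O_i$ are independent, and the conditional law of $O_i$ is its conditional law given $\Theta^i$. The same is true of the $\wt O_i$. As $\Theta^i$ is a component of $\Gamma^i$, Lemma \ref{lem:replace}(i) shows that these conditional laws agree. Therefore,
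\begin{equation} \label{eq:O}
(\wt O_0,\ldots,\wt O_m)\quad\text{and}\quad(O_0,\ldots,O_m)\quad\text{have the same law given }\mathcal G.
\end{equation}

Let $I(t)=\int_{s_0}^te^{\epsilon Y^*_x}\dd x$, and define $\wt I$ in the same way from $\wt Y^*$. The label $\Gamma^i$ determines the integrals of $e^{\epsilon Y^*}$ over $[s_i-20,s_i]$ and $[s_i,s_i+20]$. Hence each $I(s_i)$ is measurable with respect to $\mathcal G$ and $\Gamma^0,\ldots,\Gamma^m$. By \eqref{eq:cells}, $\wt I(s_i)=I(s_i)$. It follows that
\begin{align*}
Y^*_{t_i}&=Z_{t_i}+U_{t_i},&I(t_i)&=I(s_i)+e^{\epsilon Z_{s_i}}\big(t_i-s_i+\epsilon A^i_{t_i-s_i}\big),\\
\wt Y^*_{t_i}&=Z_{t_i}+\wt U_{t_i},&\wt I(t_i)&=I(s_i)+e^{\epsilon Z_{s_i}}\big(t_i-s_i+\epsilon\wt A^i_{t_i-s_i}\big).
\end{align*}
The two lines apply the same $\mathcal G$-measurable map to the two vectors in \eqref{eq:O}. So $(Y^*_{t_i},I(t_i))_{i\leq m}$ and $(\wt Y^*_{t_i},\wt I(t_i))_{i\leq m}$ have the same law. Averaging over the knots and undoing the scaling gives \eqref{eq:twin}.

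\medskip

\emph{Step 3: The semimartingale decomposition.} On the $j$th cell, let $b^*_t$ be the sum of $Z'_t$ and the drift from Lemma \ref{lem:replace}(iii) at time $t-\tau_j$. The pair $(\wt Y^*,b^*)$ is stationary. Given $Z$, $\W$ and the knots, the pieces of $\wt U$ are independent, and each has its conditional law given its own label. Concatenating the martingales of Lemma \ref{lem:replace}(iii), we see that $\wt Y^*-\int b^*$ has continuous martingale increments, with quadratic variation $\eta_*^2\dd t$, in the filtration generated by $Z$, $\W$, the knots and the past of $\wt U$.

Let $d_t\leq1$ be the distance from $t$ to the nearest knot. Lemmas \ref{lem:decomp}(i) and \ref{lem:replace}(iii) yield
\begin{equation} \label{eq:conditional}
\E\big[|b^*_t|^2\,\big|\,(\tau_j)\big]^{1/2}\leq C(1+\eta_*^2)\,d_t^{H-1}.
\end{equation}
The knots have intensity at most one, so $\Prob(d_0\leq x)\leq2x$. For $p<1/(1-H)<2$, this gives $\|b^*_0\|_p\leq C_p(1+\eta_*^2)$.

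On the original scale, $\wt Y$ has drift $\bar b_t=\ell^{H-1}b^*_{t/\ell}$ and quadratic variation $\epsilon^2\eta_*^2\ell^{-1}\dd t=\eta^2\dd t$. Moreover,
\begin{equation*}
\|\bar b_0\|_p\leq C_p\,\ell^{H-1}\big(1+\eta^2\ell^{1-2H}\big)\leq C_p\big(\Delta^{H-1}+\eta^2\Delta^{-H}\big).
\end{equation*}
To pass to the filtration of $\wt Y$, choose a Borel functional $\mathfrak b$ with $\mathfrak b((\wt Y_s)_{s\leq0})=\E[\bar b_0\mid\wt Y_s,\,s\leq0]$, and define $b_t$ as in \eqref{eq:ito}. By stationarity, $b_t=\E[\bar b_t\mid\wt Y_s,\,s\leq t]$ for each $t$. Fubini's theorem and the tower property show that $\wt Y-\int b$ has martingale increments in the filtration of $\wt Y$. Its quadratic variation is still $\eta^2\dd t$. L\'evy's characterization gives \eqref{eq:ito}, and Jensen's inequality gives \eqref{eq:drift}.

\medskip

\emph{Step 4: The variogram.} For $h\leq1$, the variable $\int_0^hd_t^{H-1}\dd t$ is bounded by $Ch^H$ and has mean at most $Ch$. By \eqref{eq:conditional} and the conditional Minkowski inequality,
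\begin{equation*}
\E\Big[\Big(\int_0^hb^*_t\,\dd t\Big)^2\Big]\leq C(1+\eta_*^2)^2h^{1+H}=o(h).
\end{equation*}
The martingale increment over $[0,h]$ has variance $\eta_*^2h$. The Cauchy--Schwarz inequality and rescaling now give \eqref{eq:variogram}. \qed

\subsection{Proof of Theorem \ref{thm:index}}

In this proof, constants may also depend on $H'$ and $\eta$. Let $c_{H'}$ be defined by $|t|^{2H'}=c_{H'}\int|e^{i\omega t}-1|^2|\omega|^{-1-2H'}\dd\omega$, and put
\begin{equation*}
f_N(\omega)=\eta^2c_{H'}|\omega|^{-1-2H'}\theta(\omega/\Lambda_0).
\end{equation*}
As $H'>H$, we have $f_N\leq f/2$ for large $\Lambda_0$. Then $f-f_N$ satisfies Assumption \ref{ass:f} with the same $H$. Write $Y=Y^\circ+N$, where the summands are independent stationary Gaussian processes with spectral densities $f-f_N$ and $f_N$.

Apply Lemma \ref{lem:decomp} to $Y^\circ$, and add $\epsilon^{-1}N_{\ell t}$ to the resulting process $Z_t$. The sum is continuous, stationary, mixing and independent of $\W$, and \eqref{eq:M} holds for it. Lemmas \ref{lem:velocity} -- \ref{lem:replace} and Steps 1 -- 2 of Appendix \ref{app:main} therefore apply with this sum in place of $Z$. We take $\eta_*=0$. The result is a mixing $\Delta$-twin $\wt Y$ of $Y$. By Lemmas \ref{lem:decomp}(i) and \ref{lem:replace}(iii), $\wt Y-N$ is absolutely continuous, and its derivative is stationary and integrable.

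Let $N'$ be an independent centered stationary Gaussian process with the integrable spectral density $\eta^2c_{H'}|\omega|^{1-2H'}(1-\theta(\omega/\Lambda_0))$. Comparing variances of increments, we find that $N_t-N_0+\int_0^tN'_s\dd s=\eta B^{H'}_t$ for a fractional Brownian motion $B^{H'}$. The representation follows with $b=\frac{\dd}{\dd t}(\wt Y-N)-N'$. The last claim holds because $\E|\int_0^hb_t\dd t|=O(h)=o(h^{H'})$. \qed

\subsection{Proof of Corollary \ref{cor:prices}}

Condition on the dates. Given the volatility path, the returns $X_{t_{i+1}}-X_{t_i}$ are independent and normal, with means $\mu(t_{i+1}-t_i)$ and variances $IV(t_i,t_{i+1})$. The analogous statement holds for the twin. By \eqref{eq:twin}, all finite-dimensional distributions of the two sequences agree. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Let $h\leq1$ and consider
\begin{equation*}
\mathcal R=\log\frac{IV(s,h)}{h-s}-\log\frac{IV(0,s)}{s}.
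\end{equation*}
Its counterpart $\wt{\mathcal R}$ is bounded in absolute value by the oscillation of $\wt Y$ on $[0,h]$. By Doob's inequality,
\begin{equation} \label{eq:upperR}
\E|\wt{\mathcal R}|\leq Kh+2\,\E\sup_{t\leq h}\Big|\int_0^t\eta_x\dd B_x\Big|\leq Kh+4\eta\sqrt h.
\end{equation}

Let $\mathcal D$ be the average of $Y$ over $[s,h]$ minus its average over $[0,s]$. On any interval, the logarithm of the average of $e^Y$ exceeds the average of $Y$ by a nonnegative amount. By Hoeffding's lemma, this amount is at most one-eighth of the squared oscillation of $Y$. Since $\|Y_x-Y_y\|_2\leq C|x-y|^H$, Dudley's bound and Gaussian concentration give $\E|\mathcal R-\mathcal D|\leq Ch^{2H}$.

The variable $\mathcal D$ is centered Gaussian with variance $\int|k(\omega)|^2f(\omega)\dd\omega$, where
\begin{equation*}
k(\omega)=\frac1{h-s}\int_0^{h-s}e^{i\omega x}\dd x-\frac1s\int_{-s}^0e^{i\omega x}\dd x.
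\end{equation*}
Taylor's formula gives $|k(\omega)-i\omega h/2|\leq\omega^2h^2/6$. Hence $|k(\omega)|\geq1/3$ for $1\leq|\omega|h\leq2$, and Assumption \ref{ass:f}(i) implies $\E|\mathcal D|\geq ch^H$. For $h_0$ small enough, we get $\E|\mathcal R|\geq ch^H$ for all $0<s<h\leq h_0$. As $\mathcal R$ and $\wt{\mathcal R}$ have the same law, \eqref{eq:lower} follows from \eqref{eq:upperR}. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}

Since $H<1/2$, both $\Delta^{-H}$ and $\Delta^{-1/2}$ are $o(\Delta^{H-1})$ as $\Delta\to0$. The upper bound in (i) thus follows from \eqref{eq:drift} with $p=1$. The lower bound follows from Theorem \ref{thm:lower} with $s=\Delta$ and $h=2\Delta$.

The ``if'' part of (ii) follows from Theorem \ref{thm:main} and Corollary \ref{cor:prices}. Conversely, suppose $\Prob(t_1<\Delta)>0$ for every $\Delta>0$, and suppose some $\wt Y\in\mathcal M_\eta$ yields the same law of the data. The conditional laws of the first two returns, given $(t_1,t_2)=(s,h)$, then agree for almost every $(s,h)$. In particular, they agree for pairs with $h$ arbitrarily small. After the means are subtracted, the joint characteristic function of these returns at $(a_1,a_2)$ is
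\begin{equation*}
\E\exp\Big(-\tfrac12a_1^2\,IV(0,s)-\tfrac12a_2^2\,IV(s,h)\Big).
\end{equation*}
By uniqueness of Laplace transforms, the pair of integrated variances has the same law in both models. So \eqref{eq:lower} holds with $K=\E|b_0|$ along a sequence $h\to0$. Its right-hand side tends to infinity, which contradicts $\E|b_0|<\infty$. \qed

\end{document}
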